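\documentclass[12pt]{article}

\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{{\cal U}}
\newcommand{\M}{{\cal M}}
\newcommand{\K}{{\cal K}}
\newcommand{\W}{{\cal W}}
\newcommand{\LL}{{\cal L}}
\newcommand{\ve}{\varepsilon}
\newcommand{\hf}{\hfill$\Box$}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\begin{document}
\parskip 0.2 cm

\begin{center}
{\Large\bf Exact Duality for the Lower Long Run Average Cost, and Forced Scalar Plants with Non-Borel Optimal Values}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

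\bigskip

{\bf Abstract.} We study the minimization of the lower limit of the time averages of a running cost, from a prescribed initial state, for a deterministic control system that is viable on a compact set. We prove that the optimal value $J$ equals the value of a dual problem whose monotone variable has a reverse well-ordered range, and we deduce necessary and sufficient optimality conditions. Under a convexity assumption, $J$ is also the infimum of the values of an uncountable family of infinite dimensional linear programming (IDLP) problems, none of which has a duality gap. We then show that neither the ordinals nor the uncountable family can be avoided. Take a dissipative scalar plant and a cost whose only minimum lies where the plant is unstable, and force the plant strongly and rapidly enough by a flow with a nontrivial hyperbolic basic set. Then $J$ is not a Borel function. This persists under small perturbations that keep the forcing flow independent of the plant and the control, and it occurs for polynomial systems in dimension four. For such systems, no countable combination of the known IDLP values and of finite horizon or discounted values represents $J$.

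\section{Introduction}

This paper is about the long run average optimal control problem with a prescribed initial state. We give exact primal and dual representations of its optimal value, with no ergodicity, controllability or regularity of the value assumed. The dual one is transfinite, and the primal one, which needs a convexity assumption, involves uncountably many linear programs. We also show that these features are forced by the problem: on an open set of externally driven scalar plants, the optimal value is not a Borel function of the initial state.

For finite Markov decision processes, an average cost that depends on the initial state is described exactly by Howard's multichain equations \cite{Howard} and by a pair of linear programs \cite{HK}. Borkar and Gaitsgory \cite{BG} introduced an IDLP analog of this pair for differential equations; see \cite{BGS,AGG} for discrete time. Our starting point is the paper \cite{GS} of Gaitsgory and Shvartsman. It shows that the dual value bounds the Ces\`aro and Abel limits of the optimal values from below and that, under further assumptions, the primal value bounds them from above. The bounds need not meet (see \cite{Shv} for a discrete time example). Exact formulas for the limits are known when the convergence is uniform \cite{BQR} or the limit function is sufficiently regular \cite{BGS,GS}. We ask what can be said about the infinite horizon problem itself when no such information is available.

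The control system has the form
\begin{equation}\label{sys}
y'(t)=f(y(t),u(t)),\qquad u(t)\in U .
\end{equation}
Here $U$ is a compact metric space, and $f:\R^m\times U\to\R^m$ is continuous and Lipschitz in $y$, uniformly in $u$. Controls are measurable functions. A compact set $Y\subset\R^m$ is given, and a process $(y(\cdot),u(\cdot))$ is {\em admissible} on a time interval if $y(\cdot)$ stays in $Y$ on that interval. We write $\U(y_0)$ for the set of controls that are admissible on $[0,\infty)$ when $y(0)=y_0$. Our standing assumption is {\em viability}: $\U(y_0)\ne\emptyset$ for all $y_0\in Y$.

Let $k:Y\times U\to\R$ be continuous, let $M:=\max|k|$, and put
$$
A_T(y_0,u):=\frac1T\int_0^Tk(y(t),u(t))\,dt,\qquad J(y_0,u):=\liminf_{T\to\infty}A_T(y_0,u).
$$
The problem we study, which is the one posed in Section 4 of \cite{GS}, is
\begin{equation}\label{J}
\inf_{u\in\U(y_0)}J(y_0,u)=:J(y_0).
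\end{equation}
The finite horizon and discounted values are
$$
V_T(y_0):=\inf_{u\in\U(y_0)}A_T(y_0,u),\qquad
h_\lambda(y_0):=\inf_{u\in\U(y_0)}\lambda\int_0^\infty e^{-\lambda t}k(y(t),u(t))\,dt .
$$
Clearly $J\ge\liminf_{T}V_T$. Proposition 4.1 of \cite{GS} asserts equality, but its proof uses a threshold time that depends on the control as if it were uniform. Equality can fail, as the double integrator examples in \cite{QR,OV} already indicate (see also Example \ref{Ex-simple}). So $J$ needs a theory of its own. Our results are as follows.

(I) Under viability alone, $J(y_0)$ is the value of a dual problem. Its variables are two functions $(\psi,\eta)$, as in \cite{GS}, but the range of $\psi$ is reverse well-ordered, and the inequality for $\eta$ is imposed only within level sets of $\psi$ (Theorem \ref{Th-rep}(a)). This gives optimality conditions that are necessary and sufficient (Theorem \ref{Th-opt}).

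(II) Under the usual convexity assumption, $J(y_0)$ is the infimum, over infinite sets $S$ of horizons, of the values of IDLP problems with smooth dual variables and no duality gap (Theorem \ref{Th-rep}(b)).

(III) Consider a dissipative plant $x'=g(x)+r(\theta)+u$, $u\in[0,\bar u]$, where $\theta$ is the state of an uncontrolled flow. If $g'<0$, then $J=\liminf_TV_T$. Suppose instead that $g'>0$ at the only minimum point of a cost $\ell(x)$, that the flow has a nontrivial hyperbolic basic set, and that the forcing is strong and fast enough. Then $J$ is not Borel, and the dual problem in (I) needs arbitrarily large countable ordinals. This is stable under perturbations of the plant, the cost and the uncontrolled flow (Theorem \ref{Th-wild}). A model case is
$$
x'=x-x^3+r(\theta)+u,\qquad u\in[0,1],\qquad k=x^2 .
$$

The IDLP values of \cite{BG,GS} are Borel, and so are $V_T$ and $h_\lambda$ in (III). Hence no refinement of these that takes countably many steps can represent $J$ in general. We point out three limits of (III). It concerns the lower limit in (\ref{J}), and we claim nothing similar for the upper limit. It does not cover perturbations that let the plant or the control act on $\theta$. Finally, it concerns all initial states rather than almost all: the sets $\{J<c\}$ are always analytic, so $J$ is Lebesgue measurable.

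Several of the ideas we use have a history. Non-Borel values are classical in dynamic programming with Borel data, where a set with a non-Borel projection can be built into the model; see \cite{BS}, and \cite{Yu} for the measurability of average costs. Analytic sets also arise as sets of lower exponents of nonautonomous linear systems \cite{Bar}. What is new in (III) is that the data are compact, smooth and convex in the control, and need no fine tuning. Transfinite value iteration for upper limit payoffs was developed in \cite{DMPS}, and ordinal ranks are a standard tool in termination proofs \cite{AP}; the proof of (I) adapts this idea to time averages. Complete average cost certificates were recently obtained in \cite{KMSS} for uncontrolled, irreducible, positive recurrent Markov chains. The programs in (II) are built from the finite horizon ones of \cite{Vinter}. Steering a weakly unstable coordinate by choosing an itinerary in a hyperbolic set is the mechanism behind the blenders of \cite{BD}.

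Section 2 defines the primal and dual problems and states the results we quote. The representations are proved in Section 3, and the optimality conditions in Section 4. Section 5 treats the forced scalar plants.

\section{Occupational Measures, IDLP Problems and Ranked Pairs}

We first recall the problems of \cite{BG,GS}. The primal value $k^*(y_0)$ is the infimum of $\int k\,d\gamma$ over probability measures $\gamma$ and finite nonnegative measures $\xi$ on $Y\times U$ such that
$$
\int\nabla\phi\, f\,d\gamma=0,\qquad \int(\phi(y_0)-\phi)\,d\gamma+\int\nabla\phi\, f\,d\xi=0\qquad\forall\,\phi\in C^1 .
$$
The dual value $d^*(y_0)$, in an equivalent form given in Section 3 of \cite{GS}, is the supremum of $\psi(y_0)$ over $\psi,\eta\in C^1$ such that
\begin{equation}\label{old-dual}
k-\psi+\nabla\eta\, f\ge0,\qquad \nabla\psi\, f\ge0\qquad\hbox{on }Y\times U .
\end{equation}
It satisfies $d^*\le\liminf_TV_T$ \cite{GS}. We enlarge the set of dual variables as follows.

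\begin{Definition}\label{Def-ranked}
{\rm Functions $\psi:Y\to\R$ and $\eta:Y\to(-\infty,0]$ form a {\em ranked pair} if

(D1) $\psi$ is nondecreasing along admissible trajectories, and the set $\psi(Y)$ contains no infinite strictly increasing sequence;

(D2) every admissible process on an interval $[0,T]$ with $\psi(y(T))=\psi(y(0))$ satisfies
$$
\int_0^T\big(k(y(t),u(t))-\psi(y(t))\big)\,dt+\eta(y(T))-\eta(y(0))\ge0 .
$$
The {\em height} of the pair at $y$ is the order type of the set of values of $\psi$ that exceed $\psi(y)$, listed in decreasing order. It is a countable ordinal.}
\end{Definition}

In (D2), $\psi(y(t))$ is constant, so no measurability is required. Once the level sets of $\psi$ and their order are fixed, the constraints are linear. If $(\psi,\eta)$ satisfies (\ref{old-dual}), then $(\ve\lfloor\psi/\ve\rfloor,\ \eta-\max_Y\eta)$ is a ranked pair of finite height for each $\ve>0$.

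Our primal problems use occupational measures that keep track of time. Let $\K$ be the set of nonnegative Borel measures on $[0,\infty)\times Y\times U$ whose first marginal is the Lebesgue measure. This set is convex, and it is compact for convergence against continuous functions with compact support. Let $C^1_0$ be the space of $C^1$ functions $\phi(t,y)$ on $[0,\infty)\times\R^m$ that vanish for large $t$. Put $\LL\phi:=\partial_t\phi+\nabla_y\phi\, f$ and
$$
\M(y_0):=\Big\{\mu\in\K\ \Big|\ \phi(0,y_0)+\int\LL\phi\,d\mu=0\ \ \forall\,\phi\in C^1_0\Big\}.
$$
Every $u\in\U(y_0)$ generates an element $dt\,\delta_{(y(t),u(t))}$ of $\M(y_0)$.

Let $w_T:=T^{-1}1_{[0,T)}$. For a nonempty set $S\subset\N=\{1,2,\dots\}$, let $\W_S$ consist of the finite convex combinations of the functions $w_T$, $T\in S$. Consider the IDLP problem
\begin{equation}\label{kS}
\min\Big\{c\ \Big|\ \mu\in\M(y_0),\ \int w_T(t)k(y,u)\,d\mu\le c\ \ \forall\,T\in S\Big\}=:k_S(y_0)
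\end{equation}
and its dual
\begin{equation}\label{dS}
\sup\big\{\phi(0,y_0)\ \big|\ \phi\in C_0^1,\ w\in\W_S,\ wk+\LL\phi\ge0\big\}=:d_S(y_0),
\end{equation}
where the last inequality is imposed on $[0,\infty)\times Y\times U$. We also need the weighted values (see \cite{LQR})
$$
V_w(y_0):=\inf_{u\in\U(y_0)}\int_0^\infty w(t)k(y(t),u(t))\,dt .
$$
The following assumption is made only where it is mentioned.

(C) For each $y\in Y$, the set $\{(f(y,u),s)\,|\ u\in U,\ s\ge k(y,u)\}$ is convex.

It holds for relaxed controls. It also holds if $U$ is convex, $f$ is affine in $u$ and $k$ is convex in $u$.

We will use two known results. The first is the superposition principle. It is stated in \cite{AGS} for bounded intervals, and the form below follows by gluing at integer times.

\begin{Proposition}\label{P-sup} {\rm (\cite{AGS}, Lemma 8.1.2 and Theorem 8.2.1)}
Let $\bar f(t,y)$ be a bounded Borel vector field, and let $\nu_t$ be a Borel family of probability measures on $Y$ such that
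$$
\phi(0,y_0)+\int_0^\infty\!\!\int(\partial_t\phi+\nabla_y\phi\,\bar f)\,d\nu_t\,dt=0\qquad\forall\,\phi\in C^1_0 .
$$
Then there is a probability measure on $C([0,\infty);\R^m)$, carried by the absolutely continuous solutions of $y'=\bar f(t,y)$, $y(0)=y_0$, under which $y(t)$ has law $\nu_t$ for almost every $t$.
\end{Proposition}

A relation $\lhd$ is {\em well-founded} if there is no infinite sequence with $y_{j+1}\lhd y_j$ for all $j$. Its rank function is then defined by ${\rm rk}(y):=\sup\{{\rm rk}(y')+1\,|\ y'\lhd y\}$. Let ${\rm LO}\subset\{0,1\}^{\N\times\N}$ be the compact space of linear orders on $\N$.

\begin{Proposition}\label{P-dst} {\rm (\cite{Kechris}, Theorems 31.1 and 27.12)}

{\rm (a)} The rank function of an analytic well-founded relation on a Polish space is bounded by a countable ordinal.

{\rm (b)} The set of well-orders is not a Borel subset of ${\rm LO}$.
\end{Proposition}

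We give the set of all controls the topology of convergence in measure on bounded intervals, which is Polish. The state $y(T)$ and the integral of $k$ over $[0,T]$ depend continuously on $(y_0,u,T)$, and admissibility is a closed condition. In particular, each set $\{J<c\}$ is the projection of a Borel set and is therefore analytic.

\section{Representations of the Long Run Average Optimal Value}

\begin{Theorem}\label{Th-rep}
Let $y_0\in Y$.

{\rm (a)} Under viability alone,
\begin{equation}\label{rep-dual}
J(y_0)=\sup\{\psi(y_0)\,|\ (\psi,\eta)\hbox{ is a ranked pair}\}.
\end{equation}

{\rm (b)} Assume also {\rm (C)}. Then, for every nonempty $S\subset\N$,
\begin{equation}\label{rep-S}
k_S(y_0)=d_S(y_0)=\sup_{w\in\W_S}V_w(y_0),
\end{equation}
and
\begin{equation}\label{rep-primal}
J(y_0)=\inf\{k_S(y_0)\,|\ S\subset\N\hbox{ is infinite}\}.
\end{equation}
\end{Theorem}

The proof rests on three lemmas. The first gives weak duality.

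\begin{Lemma}\label{L-weak}
Let $(\psi,\eta)$ be a ranked pair and let $u\in\U(y_0)$. Then $\psi(y(t))$ is equal to a constant $\psi_\infty$ from some time $t_0$ on. For $T\ge t_0$ put
\begin{equation}\label{slack}
E(T):=\int_{t_0}^T\big(k(y(t),u(t))-\psi_\infty\big)\,dt+\eta(y(T))-\eta(y(t_0)).
\end{equation}
Then $\psi_\infty\ge\psi(y_0)$, $E(T)\ge0$, and
\begin{equation}\label{identity}
J(y_0,u)=\psi_\infty+\liminf_{T\to\infty}\frac{E(T)+|\eta(y(T))|}{T}\,.
\end{equation}
In particular, $J(y_0)\ge\psi(y_0)$.
\end{Lemma}

{\bf Proof.} By (D1), every nonempty subset of $\psi(Y)$ has a largest element. Hence the nondecreasing function $\psi(y(t))$ attains its supremum and is constant afterwards. Condition (D2) gives $E(T)\ge0$. To obtain (\ref{identity}), divide (\ref{slack}) by $T$ and use that $\eta\le0$ and that $\eta(y(t_0))$ is finite. \hf

\bigskip

Now fix $c<J(y_0)$. Let $Q_0$ be the set of states reachable from $y_0$ by admissible processes, including $y_0$. We define a decreasing transfinite sequence of sets. Given $Q_\alpha$ and $y\in Q_\alpha$, put
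$$
\eta_\alpha(y):=\inf\int_0^T\big(k(y(t),u(t))-c\big)\,dt\ \in[-\infty,0],
$$
where the infimum is over $T\ge0$ and over admissible processes with $y(0)=y$ and $y(T)\in Q_\alpha$. Let
$$
Q_{\alpha+1}:=\{y\in Q_\alpha\,|\ \eta_\alpha(y)=-\infty\},
$$
and take intersections at limit ordinals.

\begin{Lemma}\label{L-deriv}
{\rm (a)} If a point of $Q_\alpha$ is reachable from $y\in Q_0$, then $y\in Q_\alpha$.

{\rm (b)} There is a countable ordinal $\alpha_0$ with $Q_{\alpha_0}=\emptyset$.
\end{Lemma}

{\bf Proof.} We prove (a) by induction. The cases of zero and of limit ordinals are immediate. Let $y'\in Q_{\alpha+1}$ be reachable from $y\in Q_0$. Then $y\in Q_\alpha$ by the induction hypothesis. Concatenating a fixed process from $y$ to $y'$ with the processes that define $\eta_\alpha(y')$, we get $\eta_\alpha(y)=-\infty$. So $y\in Q_{\alpha+1}$.

For (b), write $y'\lhd y$ if $y\in Q_0$ and some admissible process leads from $y$ to $y'$ with $\int(k-c)\,dt\le-1$. By the last paragraph of Section 2, this relation is analytic. Suppose that $y_{j+1}\lhd y_j$ for all $j\ge1$. Go from $y_0$ to $y_1$ and then follow the corresponding processes one after another. At the junction times $T_j$ we have $\int_0^{T_j}(k-c)\,dt\to-\infty$. Since $k$ is bounded, $T_j\to\infty$. We obtain $u\in\U(y_0)$ with $J(y_0,u)\le c$, contrary to the choice of $c$. Thus $\lhd$ is well-founded.

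If $y\in Q_{\alpha+1}$, there is $y'\in Q_\alpha$ with $y'\lhd y$. By induction, ${\rm rk}\ge\alpha$ on $Q_\alpha$. Statement (b) now follows from Proposition \ref{P-dst}(a). \hf

\begin{Lemma}\label{L-nogap}
For every nonempty $S\subset\N$ we have $k_S(y_0)=d_S(y_0)$.
\end{Lemma}

{\bf Proof.} For $\mu\in\K$ and $(w,\phi)\in\W_S\times C_0^1$, let
$$
G(\mu;w,\phi):=\phi(0,y_0)+\int(wk+\LL\phi)\,d\mu .
$$
This function is affine in $\mu$ and in $(w,\phi)$. It is continuous in $\mu$, because the integrand is bounded, vanishes for large $t$ and is discontinuous at only finitely many times. Also, $\min_\mu\sup_{w,\phi}G=k_S(y_0)$. The minimax theorem \cite{Fan} and a measurable selection of minimizers give
$$
k_S(y_0)=\sup_{w,\phi}\Big\{\phi(0,y_0)+\int_0^\infty H_{w,\phi}(t)\,dt\Big\},
$$
where $H_{w,\phi}(t):=\min_{Y\times U}(w(t)k+\LL\phi(t,\cdot))$. Feasible pairs of (\ref{dS}) have $H_{w,\phi}\ge0$, so $k_S(y_0)\ge d_S(y_0)$.

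Conversely, take any $(w,\phi)$ and $\ve>0$. The function $H_{w,\phi}$ is piecewise continuous with compact support. Choose a continuous $H\le H_{w,\phi}$ with compact support and $\int(H_{w,\phi}-H)\,dt<\ve$, and put $\tilde\phi(t,y):=\phi(t,y)+\int_t^\infty H(s)\,ds$. Then $wk+\LL\tilde\phi\ge H_{w,\phi}-H\ge0$, and
$$
\tilde\phi(0,y_0)\ge\phi(0,y_0)+\int_0^\infty H_{w,\phi}(t)\,dt-\ve .
$$
Hence $d_S(y_0)\ge k_S(y_0)$. \hf

\bigskip

{\bf Proof of Theorem \ref{Th-rep}.} (a) By Lemma \ref{L-weak}, it is enough to construct, for $c<J(y_0)$ and $\ve>0$, a ranked pair with $\psi(y_0)\ge c-\ve$.

By Lemma \ref{L-deriv}(b), each $y\in Q_0$ lies in $Q_\alpha\setminus Q_{\alpha+1}$ for exactly one ordinal $\alpha=:\rho(y)<\alpha_0$. By Lemma \ref{L-deriv}(a), $\rho$ is nonincreasing along admissible trajectories. Since $\alpha_0$ is countable, there is a strictly increasing map $\iota$ from the ordinals below $\alpha_0$ into $[0,\ve]$. On $Q_0$ put
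$$
\psi(y):=c-\iota(\rho(y)),\qquad \eta(y):=\eta_{\rho(y)}(y)\in(-\infty,0].
$$
On $Y\setminus Q_0$ put $\eta:=0$, and let $\psi$ be a constant smaller than both $c-\ve$ and $-M$. Admissible trajectories cannot leave $Q_0$, so (D1) holds.

Condition (D2) is clear for processes that start outside $Q_0$. If $y(0)\in Q_0$ and $\psi(y(T))=\psi(y(0))$, then $\rho$ has the same value $\alpha$ at both ends, and concatenation gives
$$
\eta_\alpha(y(0))\le\int_0^T(k-c)\,dt+\eta_\alpha(y(T)).
$$
This implies (D2), because $\psi\le c$. Part (a) is proved.

(b) Let $\mu\in\M(y_0)$. Disintegrate it as $dt\,\nu_t(dy)\,\pi_{t,y}(du)$, and let $\bar f(t,y)$ and $\bar k(t,y)$ be the means of $f(y,\cdot)$ and $k(y,\cdot)$ under $\pi_{t,y}$. Put $\bar f:=0$ outside $Y$. Let $P$ be the measure given by Proposition \ref{P-sup}. Then $P$-almost every curve lies in $Y$ for almost all $t$, and hence for all $t$.

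The set in (C) is closed and convex, so it contains $(\bar f(t,y),\bar k(t,y))$. By Filippov's selection lemma, $P$-almost every curve is therefore the trajectory of some $u\in\U(y_0)$ with $k(y(t),u(t))\le\bar k(t,y(t))$ for almost all $t$. For such a curve,
$$
V_w(y_0)\le\int_0^\infty w(t)\bar k(t,y(t))\,dt,\qquad
J(y_0)\le\liminf_{T\to\infty}\frac1T\int_0^T\bar k(t,y(t))\,dt .
$$
Integrating with respect to $P$, and using Fatou's lemma in the second inequality, we get
\begin{equation}\label{fatou}
V_w(y_0)\le\int wk\,d\mu,\qquad J(y_0)\le\liminf_{T\to\infty}\int w_Tk\,d\mu .
\end{equation}

The first inequality in (\ref{fatou}) gives $\sup_{w\in\W_S}V_w(y_0)\le k_S(y_0)$. Integrating the constraint of (\ref{dS}) along an admissible process gives $d_S(y_0)\le\sup_{w\in\W_S}V_w(y_0)$. Together with Lemma \ref{L-nogap}, this proves (\ref{rep-S}).

The second inequality in (\ref{fatou}) gives $J(y_0)\le k_S(y_0)$ whenever $S$ is infinite. Conversely, let $J(y_0,u)<c$. Since $|A_T-A_{\lfloor T\rfloor}|\le2M/T$ for $T\ge1$, the set $S:=\{T\in\N\,|\ A_T(y_0,u)\le c\}$ is infinite. The measure generated by $u$ shows that $k_S(y_0)\le c$. This proves (\ref{rep-primal}). \hf

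\bigskip

Taking $S=S_n:=\{n,n+1,\dots\}$, we obtain a condition, checked at a single initial state, under which the equality asserted in \cite{GS} does hold.

\begin{Corollary}\label{C-weights}
Under {\rm (C)},
$$
\liminf_{T\to\infty}V_T(y_0)\le J(y_0)\le\lim_{n\to\infty}\ \sup_{w\in\W_{S_n}}V_w(y_0).
$$
In particular, if $V_w(y_0)$ has a limit as $w(0)\to0$ over nonincreasing probability densities $w$, then $J(y_0)$ equals this limit.
\end{Corollary}

Convergence along the Ces\`aro and Abel densities alone is not enough. The next example is a variant of those in \cite{QR,OV}, arranged so that the two limits agree.

\begin{Example}\label{Ex-simple}
{\rm On $Y=[0,1]^3$, with $U=[0,1]$ and $y_0=0$, let
$$
y_1'=u(1-y_1),\quad y_2'=y_1(1-y_2),\quad y_3'=y_1^2(1-y_3),\quad k=1-y_2(1-y_3).
$$
Raise $y_1$ to a level $a\le1/2$ within unit time and then use $u=0$. This gives $k\le e^{-a(t-1)}+a^2t$. The choices $a=T^{-3/4}$ and $a=\lambda^{3/4}$ show that $V_T(0)\to0$ and $h_\lambda(0)\to0$. As $k\ge0$, also $d^*(0)=0$. On the other hand, for every control, either $y_1\equiv0$ and $k\equiv1$, or $y_3\to1$ and $k\to1$. Thus $J(0)=1$.}
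\end{Example}

\section{Necessary and Sufficient Optimality Conditions}

We keep the notation $\psi_\infty$ and $E(T)$ of Lemma \ref{L-weak}. Only viability is assumed.

\begin{Theorem}\label{Th-opt}
A control $u\in\U(y_0)$ is optimal in {\rm (\ref{J})} if and only if, for every $\ve>0$, there is a ranked pair $(\psi,\eta)$ such that
\begin{equation}\label{opt1}
\psi(y(t))\le\psi(y_0)+\ve\qquad\forall\,t\ge0
\end{equation}
and
\begin{equation}\label{opt2}
\liminf_{T\to\infty}\frac{E(T)+|\eta(y(T))|}{T}\le\ve .
\end{equation}
For given $y_0$ and $\ve$, one pair serves for all optimal controls.
\end{Theorem}

{\bf Proof.} If (\ref{opt1}) and (\ref{opt2}) hold, then Lemma \ref{L-weak} gives
$$
J(y_0,u)\le\psi(y_0)+2\ve\le J(y_0)+2\ve .
$$
This proves sufficiency. For necessity, use Theorem \ref{Th-rep}(a) to choose a pair with $\psi(y_0)\ge J(y_0)-\ve$. If $u$ is optimal, then by (\ref{identity}) the sum of $\psi_\infty-\psi(y_0)$ and the left side of (\ref{opt2}) is at most $\ve$. Both terms are nonnegative, so each is at most $\ve$. \hf

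\begin{Remark}
{\rm The term $E(T)$ in (\ref{opt2}) is the integrated form of the complementary slackness condition in Theorem 4.2 of \cite{GS}. The term $|\eta(y(T))|$ is a transversality condition, and it plays no role when $\eta$ is bounded. A condition like (\ref{opt1}) is needed even for smooth dual solutions, and $\psi(y(t))\equiv\psi(y_0)$ should be added to the hypotheses of that theorem. Indeed, let $y'=u(1-y)$, $Y=U=[0,1]$, $k=y$ and $y_0=0$. The pair $\psi=y$, $\eta=0$ is optimal for $d^*(0)$, and the first inequality in (\ref{old-dual}) is an identity. Yet $u\equiv1$ is not optimal.}
\end{Remark}

\section{Examples: Forced Scalar Plants}\label{S-ex}

In this section $y=(\theta,x)$, $U=[0,\bar u]$ with an arbitrary $\bar u>0$, and the system is
\begin{equation}\label{plant}
\ve\theta'=v(\theta),\qquad x'=F(\theta,x,u):=g(x)+r(\theta)+u+p(\theta,x,u).
\end{equation}
The function $p$ is a small perturbation, and the continuous cost $k(\theta,x,u)$ is close to a given function $\ell(x)$. We make two assumptions.

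(B1) $g\in C^1(\R)$, $g(x)\to\mp\infty$ as $x\to\pm\infty$, and $g'(0)>0$. The function $\ell$ is continuous, and $\ell(x)>\ell(0)=0$ for $x\ne0$.

Fix $b>1$ such that $g(x)>g(b)$ for all $x<b$. (Take the first point at which $g$ reaches a value below $\min_{x\le1}g$.) Put
$$
B:=2+\max\Big\{\sup_{x\ge-1}g(x),\ \sup_{x\le b}\,(-g(x))\Big\}.
$$

(B2) The field $v$ is of class $C^1$ on a set $\Theta\subset\R^d$. This set is either a compact domain with smooth boundary on which $v$ points strictly inward, or a compact smooth manifold without boundary to which $v$ is tangent. The flow $\Phi_t$ of $v$ has a hyperbolic basic set $K$, that is, a compact, invariant, locally maximal and transitive hyperbolic set without equilibria. The function $r:\Theta\to\R$ is Lipschitz. Its time average is greater than $B$ on one periodic orbit in $K$ and less than $-B$ on another.

If $K$ is not a single orbit, the last condition only says that the forcing is strong. Any Lipschitz function with different averages on two periodic orbits in $K$ satisfies it after an affine change.

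Fix $R>b$ with
$$
g(R)+\max r+\bar u+1<0<g(-R)+\min r-1,
$$
and let $X:=[-R,R]$ and $Y:=\Theta\times X$. If $|p|\le1$, the set $Y$ is forward invariant, so every control is admissible. The data outside $Y$ play no role, and we may take them to be globally Lipschitz. Assumption (C) holds if $p$ is affine and $k$ is convex in $u$.

\begin{Theorem}\label{Th-wild}
Assume {\rm (B1)} and {\rm (B2)}. There are $c,\ve_0,\delta>0$ with the following property. Suppose that $0<\ve\le\ve_0$ and that, on $Y\times U$, we have $|p|\le\delta$, $p$ is Lipschitz with constant $\delta$, and $|k-\ell|\le\delta$. Let $O$ be any relatively open subset of $Y$ that meets $K\times X$. Then there is a continuous map from ${\rm LO}$ to $O$, written $\prec\ \mapsto y_\prec$, such that:

{\rm (a)} $J(y_\prec)\ge3c$ if $\prec$ is a well-order, and $J(y_\prec)\le c$ otherwise;

{\rm (b)} $\liminf_{T\to\infty}V_T(y_\prec)\le c$ and $\liminf_{\lambda\downarrow0}h_\lambda(y_\prec)\le c$ for every order $\prec$;

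{\rm (c)} if $\prec$ is a well-order of type at least $\omega\cdot\alpha$, then every ranked pair with $\psi(y_\prec)>c$ has height at least $\alpha$ at $y_\prec$.

The same constants serve for all vector fields on $\Theta$ that are $C^1$-close enough to $v$, with $K$ replaced by its continuation.
\end{Theorem}

The idea of the proof is as follows. The solutions of the plant equation with $u\equiv0$ are ordered, and the control can cross them only from left to right. Given a linear order, we choose $\theta(0)$ so that the $n$-th long period of low cost is available only in a narrow band of such solutions. The bands are arranged according to the order. The controller can then use infinitely many of these periods exactly when the order has an infinite descending sequence.

{\bf Choice of constants.} Let $L:=1+\max_X|g'|$. Choose $a\in(0,1/5)$ and $\nu>0$ with
\begin{equation}\label{const1}
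g'\ge2\nu\ \hbox{ on }[-5a,5a],\qquad 4La\le\bar u .
\end{equation}
Define $c>0$ and $\nu_1>0$ by
$$
4c:=\min_{x\in X,\ |x|\ge a/2}\ell(x),\qquad 2\nu_1:=\min_{x\in X,\ x\le b-a/2}g(x)-g(b).
$$
Then choose $\beta\in(0,a/4]$ and $\delta>0$ with
\begin{equation}\label{const2}
\ell\le c/2\ \hbox{ on }[-2\beta,2\beta],\qquad \delta\le\min\{1/2,\ \nu,\ c/2\},\qquad L\beta+2\delta\le\nu_1 .
\end{equation}
With these choices, $F$ is $L$-Lipschitz in $x$ and increases in $u$ with slope at least $1/2$. Moreover,
\begin{equation}\label{cost}
k\le c\ \hbox{ if }|x|\le2\beta,\qquad k\ge3c\ \hbox{ if }|x|\ge a/2 .
\end{equation}
Let $L_r$ be a Lipschitz constant of $r$. The number $M_0:=\max_X|g|+\max|r|+\bar u+1$ bounds $|F|$.

Two lemmas precede the proof. The first says that the sign of the forcing can be prescribed block by block.

\begin{Lemma}\label{L-code}
There are $\tau,C,\kappa>0$ with the following property. For every $\theta_*\in K$ and $N\in\N$, one can assign a point $\theta_\sigma\in K$ to each sequence of signs $\sigma=(\sigma_j)_{j\ge N}$ so that

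{\rm (i)} $|\theta_\sigma-\theta_*|\le Ce^{-\kappa N\tau}$;

{\rm (ii)} $\sigma_j\int_{j\tau}^{(j+1)\tau}r(\Phi_t\theta_\sigma)\,dt\ge B\tau$ for all $j\ge N$;

{\rm (iii)} if $j\ge N$ and $\sigma_i=\sigma_i'$ for $N\le i<j$, then $|\Phi_t\theta_\sigma-\Phi_t\theta_{\sigma'}|\le Ce^{-\kappa(j\tau-t)}$ for all $t\le j\tau$.

The same constants serve for all fields that are $C^1$-close enough to $v$.
\end{Lemma}

{\bf Proof.} We use three standard properties of basic sets \cite{Bowen,FH}. The first is the local product structure. There are $\delta_1,C_1,\kappa>0$ such that, whenever $\theta,\zeta\in K$ and $|\theta-\zeta|<\delta_1$, there exist $[\theta,\zeta]\in K$ and $s\in[-1,1]$ with
$$
|\Phi_{-t}[\theta,\zeta]-\Phi_{-t}\theta|\le C_1e^{-\kappa t},\qquad
|\Phi_{t}[\theta,\zeta]-\Phi_{t+s}\zeta|\le C_1e^{-\kappa t}\qquad\forall\,t\ge0 .
$$
Second, the stable manifold of any periodic orbit in $K$ meets $K$ in a dense set. Third, a $C^1$-close field has a basic set close to $K$ in the Hausdorff distance, and $\delta_1,C_1,\kappa$ can be chosen the same for all such fields.

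Choose finite $\delta_1/2$-dense sets $D_{+1},D_{-1}\subset K$ in the stable manifolds of the first and the second orbit in (B2), respectively. Take $\tau$ so large that $e^{-\kappa\tau}\le1/2$ and
\begin{equation}\label{tau}
\pm\int_0^\tau r(\Phi_t\zeta)\,dt>B\tau+\frac{3L_rC_1}{\kappa}+2\max|r|\qquad\forall\,\zeta\in D_{\pm1}.
\end{equation}
Put $\theta^N:=\theta_*$. Given $\theta^j$, let $\zeta_j$ be the first point of $D_{\sigma_j}$, in a fixed enumeration, at distance less than $\delta_1$ from $\Phi_{j\tau}\theta^j$. Put
$$
\theta^{j+1}:=\Phi_{-j\tau}[\Phi_{j\tau}\theta^j,\zeta_j].
$$
Then $|\Phi_t\theta^{j+1}-\Phi_t\theta^j|\le C_1e^{-\kappa(j\tau-t)}$ for $t\le j\tau$. Hence the points $\theta^j$ converge to some $\theta_\sigma\in K$, and
\begin{equation}\label{tail}
|\Phi_t\theta_\sigma-\Phi_t\theta^j|\le2C_1e^{-\kappa(j\tau-t)},\qquad t\le j\tau .
\end{equation}
Since $\theta^j$ depends only on the signs $\sigma_i$ with $i<j$, this gives (i) and (iii) with $C=4C_1$.

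By (\ref{tail}), the integrals of $r$ over $[j\tau,(j+1)\tau]$ along the orbits of $\theta_\sigma$ and $\theta^{j+1}$ differ by at most $2L_rC_1/\kappa$. The second of them differs from $\int_0^\tau r(\Phi_t\zeta_j)\,dt$ by at most $L_rC_1/\kappa+2\max|r|$. Thus (ii) follows from (\ref{tau}).

For a nearby field, replace the points of $D_{\pm1}$ by nearby points of the new basic set. The new sets are still $\delta_1$-dense, and the finitely many strict inequalities (\ref{tau}) persist. \hf

\bigskip

Choose $\ve_0>0$ so that
\begin{equation}\label{eps}
L\ve_0<\kappa,\qquad \frac{(L_r+1)C\ve_0}{\kappa-L\ve_0}\le\frac\beta4,\qquad M_0\tau\ve_0\le\frac\beta4 .
\end{equation}
Fix $\ve\le\ve_0$ and put $\Delta:=\ve\tau$, so that $\Delta\le\beta/4$. Let $x_\sigma(t,z)$ denote the $x$-component of the solution of (\ref{plant}) with $u\equiv0$ and initial state $(\theta_\sigma,z)$. We call these solutions {\em free}. The next lemma uses the signs as a sampled relay feedback that drives a selected free solution to a selected level.

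\begin{Lemma}\label{L-track}
Let $z_j\in X$ and $q_j\in[-1,b]$ be given for $j\ge N$. There is a sequence $\sigma$, with $\sigma_j$ depending only on the pairs $(z_i,q_i)$ with $i\le j$, that has the following property. Let $N\Delta\le s<s'$ be multiples of $\Delta$, and suppose that $(z_j,q_j)=(z,q)$ whenever $s\le j\Delta<s'$. Then
\begin{equation}\label{track}
|x_\sigma(t,z)-q|\le\beta+\max\{0,\ |x_\sigma(s,z)-q|-(t-s)\}\qquad\forall\,t\in[s,s'].
\end{equation}
\end{Lemma}

{\bf Proof.} Suppose that the signs with indices below $j$ have been chosen, and let $\hat\sigma$ be their continuation by $+1$'s. Put $\sigma_j:=+1$ if $x_{\hat\sigma}(j\Delta,z_j)\le q_j$, and $\sigma_j:=-1$ otherwise.

Later signs change the forcing at earlier times as well, but their effect is small. By Lemma \ref{L-code}(iii), Gronwall's inequality and (\ref{eps}), the completed sequence satisfies
$$
|x_\sigma(j\Delta,z_j)-x_{\hat\sigma}(j\Delta,z_j)|\le(L_r+1)C\int_0^{j\Delta}e^{(L-\kappa/\ve)(j\Delta-t)}\,dt\le\frac\beta4 .
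$$

Write $x(t):=x_\sigma(t,z)$ and $d_j:=|x(j\Delta)-q|$, and let $s\le j\Delta<s'$. On the block $[j\Delta,(j+1)\Delta]$, the function $x$ moves by at most $M_0\Delta\le\beta/4$. If $x(j\Delta)>q+\beta/4$, then $\sigma_j=-1$, and $x\ge q\ge-1$ on the block. Lemma \ref{L-code}(ii) then gives
$$
x((j+1)\Delta)-x(j\Delta)\le\Delta\Big(\sup_{x\ge-1}g(x)-B+1\Big)\le-\Delta .
$$
The case $x(j\Delta)<q-\beta/4$ is symmetric. Thus $d_{j+1}\le d_j-\Delta$ if $d_j>\beta/4$, and $d_{j+1}\le\beta/2$ otherwise. By induction,
$$
d_j\le\max\{\beta/2,\ |x(s)-q|-(j\Delta-s)\}.
$$
Inequality (\ref{track}) follows, since $x$ moves by at most $\beta/4$ on a block and $\Delta\le\beta/4$. \hf

\bigskip

{\bf Proof of Theorem \ref{Th-wild}.} Choose $(\theta_*,x_0)\in O$ with $\theta_*\in K$ and $x_0<R$. By Lemma \ref{L-code}(i), we can fix $N$ so that $(\theta_\sigma,x_0)\in O$ for all $\sigma$.

{\em Step 1. Construction of $y_\prec$.} Put $\Lambda:=\min\{a,R-x_0\}$ and $l_n:=3^{-n}\Lambda$. Given a linear order $\prec$, we place disjoint intervals $I_n=[z_n^-,z_n^+]$ of length $l_n$ in $(x_0,x_0+\Lambda)$ so that
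\begin{equation}\label{order}
I_m\hbox{ lies to the right of }I_n\quad\Longleftrightarrow\quad m\prec n .
\end{equation}
To do so, center $I_n$ in the gap that (\ref{order}) prescribes among those left by $I_1,\dots,I_{n-1}$. After the $n$-th step all gaps have length at least $l_n$, so the construction can be continued. The interval $I_n$ depends only on the restriction of $\prec$ to $\{1,\dots,n\}$.

Next, put $t_0:=N\Delta$ and $T_1:=2R+2R/\nu_1$. Choose successively multiples $t_{n-1}<s_n<s_n'<t_n$ of $\Delta$ such that
\begin{equation}\label{times1}
T_1\le s_n-t_{n-1}\le T_1+1,\qquad t_n\ge n(s_n'+1),
\end{equation}
\begin{equation}\label{times2}
l_n\,e^{-L(s_n+2R)}\,e^{\nu(s_n'-s_n-2R)}\ge3a .
\end{equation}
These times do not depend on $\prec$, and (\ref{times2}) implies $s_n'>s_n+2R$. We call $[t_{n-1},t_n]$ {\em stage $n$}. Apply Lemma \ref{L-track} with the point $z_n^+$ throughout stage $n$ and with the levels
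$$
b\ \hbox{ on }[t_{n-1},s_n),\qquad -a\ \hbox{ on }[s_n,s_n'),\qquad a\ \hbox{ on }[s_n',t_n).
$$
Let $\sigma$ be the resulting sequence, and put $y_\prec:=(\theta_\sigma,x_0)$. The signs used before $t_n$ depend only on the restriction of $\prec$ to $\{1,\dots,n\}$. By Lemma \ref{L-code}(iii), the map $\prec\ \mapsto y_\prec$ is continuous. From now on we write $x(t,z)$ for $x_\sigma(t,z)$.

{\em Step 2. Estimates within a stage.} In stage $n$, let $\bar x(t):=x(t,z_n^+)$. By (\ref{track}), and since $2a+\beta<1$,
\begin{equation}\label{ref}
\begin{aligned}
&|\bar x-b|\le\beta&&\hbox{on }[t_{n-1}+2R,\ s_n],\\
&|\bar x+a|\le\beta&&\hbox{on }[s_n+2R,\ s_n'],\\
&|\bar x-a|\le\beta&&\hbox{on }[s_n'+1,\ t_n],\\
&-2a\le\bar x\le4a&&\hbox{on }[s_n+2R,\ t_n].
\end{aligned}
\end{equation}
Let $x(\cdot)$ be any controlled solution with the same forcing, and put $\xi:=x-\bar x$. From (\ref{const1}), (\ref{const2}) and (\ref{ref}) we get, almost everywhere,
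\begin{align}
\xi'&\ge\nu_1&&\hbox{if }t\in[t_{n-1}+2R,\,s_n],\quad \xi\le-a;\label{e1}\\
\xi'&\ge\nu\xi&&\hbox{if }t\in[s_n+2R,\,s_n'],\quad 0\le\xi\le3a;\label{e2}\\
\xi'&\le\nu\xi&&\hbox{if }t\in[s_n+2R,\,t_n],\quad -3a\le\xi\le0,\quad u=0.\label{e3}
\end{align}
Indeed, in (\ref{e1}) we have $x\le b-a/2$, so $\xi'\ge g(x)-g(b)-L\beta-2\delta\ge\nu_1$. In (\ref{e2}) and (\ref{e3}), both $x$ and $\bar x$ lie in $[-5a,5a]$, where $F$ increases in $x$ with slope at least $\nu$.

Two free solutions approach each other at most at the exponential rate $L$. Therefore
\begin{equation}\label{sep}
x(t,z_n^-)-\bar x(t)\le-l_ne^{-Lt}.
\end{equation}
By (\ref{e3}) and (\ref{times2}), the left side is at most $-3a$ on $[s_n',t_n]$. In view of (\ref{ref}),
\begin{equation}\label{band}
x(t,z_n^-)<-a/2,\qquad x(t,z_n^+)>a/2\qquad\forall\,t\in[s_n'+1,t_n].
\end{equation}

{\em Step 3. The lower bound for well-orders.} Take any control and the trajectory starting at $y_\prec$. Say that stage $n$ is {\em used} if $|x(t)|<a/2$ for some $t\in[s_n'+1,t_n]$.

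Suppose that stages $n<m$ are both used. By (\ref{band}), $x(t)>x(t,z_n^-)$ at some time in stage $n$. Since $F$ increases in $u$, the comparison principle gives $x(t)\ge x(t,z_n^-)$ at all later times. By (\ref{band}) again, $x(t)<x(t,z_m^+)$ at some time in stage $m$. Free solutions do not cross, so $z_n^-<z_m^+$, and (\ref{order}) gives $m\prec n$. Consequently, if $\prec$ is a well-order, only finitely many stages are used.

Now let stage $n$ be unused. On $[s_n+2R,s_n']$, the inequality $|x|<a/2$ implies $\xi\in[a/4,2a]$. By (\ref{e2}), $\xi$ passes through this interval at most once, with speed at least $\nu a/4$. So the total time in stage $n$ during which $|x|<a/2$ is at most
$$
(T_1+1)+2R+7/\nu+1,
$$
which does not depend on $n$. By (\ref{times1}), $n/t_{n-1}\to0$. Hence, for a well-order, the set $\{t\,|\ |x(t)|<a/2\}$ has density zero, and (\ref{cost}) gives $J(y_\prec)\ge3c$.

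{\em Step 4. How a stage is used.} We prove the following statement.

$(*)$ {\em If $x(t)\le x(t,z_n^-)$ at some time $t\le t_{n-1}$, then there is a control on $[t,t_n]$ for which $k\le c$ on $[s_n'+1,t_n]$ and $x(t_n)\le x(t_n,z_n^+)$.}

Apply $u=0$ until $s_n$. By (\ref{e1}), (\ref{times1}) and (\ref{sep}),
$$
-a\le\xi(s_n)\le-l_ne^{-Ls_n}.
$$
On $[s_n,t_n]$ apply the Lipschitz feedback that equals $0$ for $\xi\ge-a$, equals $\bar u$ for $\xi\le-a-\beta$, and is affine in between. At $\xi=-a-\beta$ we have
$$
\xi'\ge-L(a+\beta)+\bar u/2>0,
$$
so $\xi\ge-a-\beta$ on $[s_n,t_n]$.

While $-a\le\xi\le0$, the control is zero and $|\xi'|\le L|\xi|$. As $l_n<a$, the inequality $\xi(t)\le-l_ne^{-Lt}$ is preserved. By (\ref{e3}) and (\ref{times2}), it follows that $\xi\le-a$ on $[s_n',t_n]$. Thus $-a-\beta\le\xi\le-a$ there. By (\ref{ref}), $|x|\le2\beta$ on $[s_n'+1,t_n]$. In view of (\ref{cost}), this proves $(*)$.

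By (\ref{times1}), a control with $k\le c$ on $[s_n'+1,t_n]$ satisfies
\begin{equation}\label{avg}
A_{t_n}(y_\prec,u)\le c+M/n .
\end{equation}

{\em Step 5. Proof of {\rm (a)} and {\rm (b)}.} If $\prec$ is not a well-order, there are $n_1<n_2<\cdots$ with $n_{i+1}\prec n_i$ for all $i$. Then $x_0<z_{n_1}^-$ and $z_{n_i}^+<z_{n_{i+1}}^-$. So $(*)$ can be applied to the stages $n_1,n_2,\dots$ in succession, and (\ref{avg}) gives $J(y_\prec)\le c$. With Step 3, this proves (a).

For any order and any single $n$, statement $(*)$ applies at $t=0$. Hence $V_{t_n}(y_\prec)\le c+M/n$. For $\lambda_n:=(t_n(s_n'+1))^{-1/2}$, the mass that the density $\lambda_ne^{-\lambda_nt}$ gives to $[s_n'+1,t_n]$ tends to one, by (\ref{times1}). This proves (b).

{\em Step 6. Proof of {\rm (c)}.} Let $\prec$ be a well-order of type at least $\omega\cdot\alpha$, and let $|n|$ be the order type of the set of $\prec$-predecessors of $n$. Fix a ranked pair with $\psi(y_\prec)>c$. For $\gamma\le\alpha$, call a state $y=(\theta(t),x)$, reached from $y_\prec$ at time $t$, {\em $\gamma$-rich} if
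$$
x\le x(t,z_n^-)\qquad\hbox{for all }n\hbox{ with }|n|<\omega\cdot\gamma .
$$
The state $y_\prec$ is $\alpha$-rich. We show by induction that the height at every $\gamma$-rich state is at least $\gamma$. This is immediate for zero and for limit ordinals.

Let $y$ be $(\gamma+1)$-rich, where $\gamma+1\le\alpha$. There are infinitely many $n$ with $\omega\cdot\gamma\le|n|<\omega\cdot(\gamma+1)$. For all large such $n$, statement $(*)$ gives a process on $[t,t_n]$ from $y$ to a state $y_n$. By (\ref{order}), $y_n$ is $\gamma$-rich. If $\psi(y_n)=\psi(y)$, then (D2) and $\eta\le0$ give
$$
\eta(y)\le\int_t^{t_n}\big(k-\psi(y)\big)\,ds\le\frac{Mt_n}{n}-\big(\psi(y)-c\big)(t_n-t).
$$
Since $\psi(y)\ge\psi(y_\prec)>c$, the right side tends to $-\infty$, while $\eta(y)$ is finite. So $\psi(y_n)>\psi(y)$ for some such $n$. The height at $y$ then exceeds the height at $y_n$, which is at least $\gamma$. This proves (c).

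The field $v$ entered the argument only through Lemma \ref{L-code}, so the last assertion of the theorem holds as well. \hf

\begin{Corollary}\label{C-noLP}
In the setting of Theorem \ref{Th-wild}, let $O$ be a relatively open subset of $Y$ that meets $K\times X$.

{\rm (a)} No Borel function $G$ satisfies $|G-J|<c$ on $O$.

{\rm (b)} In particular, no such $G$ can be obtained by countably many infima, suprema and pointwise upper or lower limits from the functions $V_T$, $h_\lambda$, $V_w$, $d^*$, $k^*$, $k_S$ and the values of IDLP problems of the form
\begin{equation}\label{genLP}
\inf\Big\{\int_Za_0(y_0,z)\,\pi(dz)\ \Big|\ \int_Za_i(y_0,z)\,\pi(dz)\le b_i(y_0)\ \ \forall\,i\in I\Big\}.
\end{equation}
Here $\pi$ ranges over the finite nonnegative measures on a compact metric space $Z$, the index set $I$ is arbitrary, and all the data are continuous.

{\rm (c)} There is no Borel function $(y,t)\mapsto u_y(t)\in U$ such that $J(y,u_y)<J(y)+2c$ for all $y\in O$.
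\end{Corollary}

{\bf Proof.} If $G$ were as in (a), the set of well-orders would equal $\{\prec\,|\ G(y_\prec)>2c\}$. This set is Borel, contrary to Proposition \ref{P-dst}(b).

For (b), it suffices to check that the listed functions are Borel. Since $Y$ is invariant, $V_T$, $h_\lambda$ and $V_w$ are continuous. The functions $d^*$ and $k_S=d_S$ are suprema of continuous functions. After the constraint $\pi(Z)\le n$ is added, the value of (\ref{genLP}) is lower semicontinuous in $y_0$, by weak$^*$ compactness. The value of (\ref{genLP}) is the infimum of these values over $n$. Finally, $k^*$ has the form (\ref{genLP}), with $Z$ consisting of two copies of $Y\times U$.

In (c), the function $y\mapsto J(y,u_y)$ would be Borel, and the set of well-orders would equal $\{\prec\,|\ J(y_\prec,u_{y_\prec})\ge3c\}$. \hf

\begin{Remark}
{\rm If $v$ generates a transitive Anosov flow, then $K=\Theta$, and $J$ is not Borel on any nonempty open subset of $Y$.

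For a polynomial example, start with a smooth field on a ball in $\R^3$ that points inward and contains a suspended horseshoe. Let $v$ be a polynomial field $C^1$-close to it. By the Weierstrass theorem, some polynomial $r$ satisfies (B2). With $g=x-x^3$, $p=0$ and $k=x^2$, we get a control-affine polynomial problem on an invariant compact domain in $\R^4$ whose value $J$ is not Borel.

Now take the product of this system with that of Example \ref{Ex-simple}, and multiply the two costs. At every state $(y,0)$, the Ces\`aro and Abel limits exist and equal $d^*(y,0)=0$. The second factor of the cost tends to one along each trajectory from $(y,0)$, so $J(y,0)$ is still the non-Borel value of the first system.}
\end{Remark}

The last proposition shows that the instability of the plant is essential in Theorem \ref{Th-wild}.

\begin{Proposition}\label{P-stable}
Consider {\rm (\ref{plant})} with $p=0$ and Lipschitz $v$ and $r$ on a forward invariant compact set $\Theta\times X$, where $X=[-R,R]$. If $g\in C^1$ and $g'<0$ on $X$, then, for every continuous cost and every initial state,
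$$
J(y_0)=\liminf_{T\to\infty}V_T(y_0).
$$
\end{Proposition}

{\bf Proof.} Let $\nu_0:=-\max_Xg'>0$. Choose times $0=T_0<T_1<\cdots$ with $T_{j-1}/T_j\to0$, and controls $u_j$, such that $A_{T_j}(y_0,u_j)\to\liminf_TV_T(y_0)$. Let $u:=u_j$ on $[T_{j-1},T_j)$. On this interval, the trajectories of $u$ and $u_j$ have the same $\theta$-component, and their $x$-components differ by at most $2Re^{-\nu_0(t-T_{j-1})}$. Since $k$ is bounded and uniformly continuous, $A_{T_j}(y_0,u)-A_{T_j}(y_0,u_j)\to0$. Thus $J(y_0)\le\liminf_TV_T(y_0)$, and the opposite inequality always holds. \hf

\end{document}
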